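\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cN}{\mathsf N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\title{On the sample complexity of neural network descrambling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Neural network descramblers are known to converge in the large data limit when the autocorrelation matrix of the preactivations has distinct eigenvalues. We bound their mean squared error at finite sample size for an arbitrary spectrum, under a fourth moment condition and with no separation of eigenvalues. The bound is the value of an explicit minimum cut problem, plus a remainder that matters only when consecutive eigenvalues have a large ratio. For Gaussian data no estimator beats the cut value by more than an absolute constant. The underlying result is a dimension-free bound for principal component analysis. Up to the same remainder, it shows that empirical principal subspaces attain Wahl's minimax lower bound for every spectrum and every rank up to a constant fraction of the sample size.
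\end{abstract}

\section{Introduction}

An explanation of a trained neural network (NN) is computed from finitely many inputs, and it is useful only if other inputs would have given nearly the same explanation. We study this question for \emph{descrambling}, a method of Amey, Keeley, Choudhury and Kuprov \cite{amey} that makes a weight matrix readable by an orthogonal change of basis.

\subsection{Descramblers and their large data limit}

Fix a layer with $d$ neurons, and let $x\in\mathbb R^d$ be its preactivation at a random input, with $\E\|x\|^2<\infty$. Given independent copies $x_1,\dots,x_N$, put
\[
\Sigma=\E xx^\top,\qquad S=\frac1N\sum_{l=1}^N x_lx_l^\top .
\]
Let $D$ be a $d\times d$ matrix, usually a second derivative stencil. A \emph{descrambler} is an orthogonal matrix $\widehat P$ minimizing $\sum_l\|D\widehat Px_l\|^2$. Equivalently, it belongs to $\mathcal M(S)$, where
\[
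\mathcal M(A)=\operatorname*{argmin}_{P\in O(d)}\Tr(P^\top D^\top DPA).
\]
Let $T$ and $U$ be eigenbases of $D^\top D$ and $\Sigma$, in ascending and descending order respectively. The main theorem of Sule, Spencer and Czaja \cite[Theorem 1]{ssc} states that some sequence of descramblers converges almost surely to $TU^\top$ if the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Sigma$ are distinct. Its proof uses the Davis--Kahan theorem with the smallest gap.

Finer estimates are known in principal component analysis (PCA). For Gaussian data and $N\to\infty$, the mean squared overlap of the $i$th empirical and $j$th population eigenvectors is asymptotic to
\[
b_{ij}=\frac{\lambda_i\lambda_j}{N(\lambda_i-\lambda_j)^2}
\]
\cite{anderson}. Finite sample bounds of this order have been proved under conditions on the effective rank \cite{kl} or on relative gaps \cite{jw,rw,wahlseries}. For the leading $r$ eigenvectors, the condition of \cite{rw} has the form
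\begin{equation}\label{eq:oldgap}
\frac{\lambda_r}{\lambda_r-\lambda_{r+1}}\Big(\sum_{i\le r}\frac{\lambda_i}{\lambda_i-\lambda_{r+1}}+\sum_{j>r}\frac{\lambda_j}{\lambda_r-\lambda_j}\Big)\le cN .
\end{equation}
Dinh, Le and Ho \cite{dlh} recently went beyond such conditions for the first eigenvector, assuming at least eight moments and a bounded number of eigenvalues above $\lambda_1/2$. In the other direction, Wahl \cite{wahl} proved a minimax lower bound for leading eigenspaces that holds for every spectrum. To our knowledge it has been matched only for special spectra or under gap conditions.

\subsection{Aims and summary of results}

Our aim is an error bound of the right order with no gap condition. For $J\subseteq\{1,\dots,d\}$ define
\begin{equation}\label{eq:psi}
\Psi_J=\min_{F\subseteq\{1,\dots,d\}}\Big\{|F|+\sum_{i\in J\setminus F}\ \sum_{j\notin J\cup F}b_{ij}\Big\},
\end{equation}
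with $b_{ij}=\infty$ if $\lambda_i=\lambda_j$. Each direction can be given up at unit cost, and the remaining pairs pay their asymptotic price. The results are as follows.
\smallskip

\noindent{\bf 1.} Modulo the symmetries of $D^\top D$, all descramblers lie within mean squared distance $O(\sum_J\Psi_J+d/N)$ of $TU^\top$, where $J$ runs over the index sets of the eigenspaces of $D^\top D$. For Gaussian data, $\sum_J\Psi_J$ is also a lower bound up to a constant (Theorem \ref{thm:main}).

\noindent{\bf 2.} The same holds for the empirical spectral projection of any interval $J$ with $\max J\le cN$, with no restriction on $d$ (Theorem \ref{thm:pca}). This upper bound is the main new result.

\noindent{\bf 3.} For Gaussian data with power law spectrum, the descrambling error has order $\min(d^3/N,d)$. The error of the leading $r$-dimensional subspace has order $\frac{r^2}{N}\log(e\min(r,N/r))$ for all $r\le\min(cN,d/2)$, whereas \eqref{eq:oldgap} requires $r^2\log r=O(N)$ (Section \ref{sec:var}).

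\section{Results}

The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to absolute constants, and $\|\cdot\|_*$ is the nuclear norm. An \emph{ordered eigenbasis} is an orthogonal matrix of eigenvectors in descending order of eigenvalues. For orthogonal matrices $U$ and $\widehat U$, let $\Pi_J$ and $\widehat\Pi_J$ project onto their columns with indices in $J$.

The distinct eigenvalues $o_1<\dots<o_m$ of $D^\top D$ split the column indices of $T$ into intervals $J_1,\dots,J_m$, which we call \emph{blocks}. Let $\mathcal G$ be the group of orthogonal matrices commuting with $D^\top D$. Left multiplication by $\mathcal G$ preserves the descrambling objective, so we measure errors by
\[
\dist(\widehat P,P)=\min_{O\in\mathcal G}\|O\widehat P-P\|_F .
\]
We begin with a standard description of all minimizers of the Brockett function \cite{brockett}.

\begin{lemma}\label{lem:brockett}
For symmetric $A$, the set $\mathcal M(A)$ consists of the matrices $OTU^\top$ with $O\in\mathcal G$ and $U$ an ordered eigenbasis of $A$. For any orthogonal $U,\widehat U$,
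\[
\frac12\sum_r\|\widehat\Pi_{J_r}-\Pi_{J_r}\|_F^2\le\dist(T\widehat U^\top,TU^\top)^2\le\sum_r\|\widehat\Pi_{J_r}-\Pi_{J_r}\|_F^2 .
\]
\end{lemma}

\begin{proof}
Write $D^\top D=o_mI-\sum_{r<m}(o_{r+1}-o_r)Q_r$, where $Q_r$ projects onto the first $r$ eigenspaces. By Ky Fan's principle, $\Tr(P^\top Q_rPA)$ is maximal exactly when the range of $P^\top Q_rP$ is spanned by leading eigenvectors of $A$. The matrix $TU^\top$ achieves this for all $r$ at once. Hence $P$ is a minimizer exactly when these nested ranges are initial spans of some ordered eigenbasis $U$, that is, when $PUT^\top\in\mathcal G$.

The minimization over $\mathcal G$ is a separate Procrustes problem in each block. If $\vartheta_i$ are the principal angles of a block, its value is $\sum_i2(1-\cos\vartheta_i)$, while the squared distance of the projections is $\sum_i2\sin^2\vartheta_i$. Finally, $\sin^2\vartheta\le2(1-\cos\vartheta)\le2\sin^2\vartheta$ on $[0,\pi/2]$.
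\end{proof}

\subsection{The error of descrambling: general results}

The upper bounds use the following assumption, of a type common in random matrix theory \cite{bz}.
\smallskip

\noindent(A) The matrix $\Sigma$ is invertible, and for some $\kappa\ge1$ the vector $\xi=\Sigma^{-1/2}x$ satisfies $\Var(\xi^\top B\xi)\le\kappa\|B\|_F^2$ for every real symmetric $B$.
\smallskip

\noindent Every distribution with finite fourth moments and invertible $\Sigma$ satisfies (A) for some $\kappa$. For Gaussian data one can take $\kappa=2$.

\begin{theorem}[Descramblers]\label{thm:main}
Fix an ordered eigenbasis $U$ of $\Sigma$, and put
\[
\mathcal E_N=\max_{\widehat P\in\mathcal M(S)}\dist(\widehat P,TU^\top)^2,\qquad\Psi=\sum_{r=1}^m\Psi_{J_r}.
\]
\begin{enumerate}
\item[(a)] If $\lambda_i>\lambda_{i+1}$ whenever $i$ and $i+1$ lie in different blocks, then $\mathcal E_N\to0$ almost surely.
\item[(b)] If (A) holds and $N\ge C\kappa(d+\log\kappa)$, then
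\[
\E\,\mathcal E_N\le C\kappa\,(\Psi+d/N).
\]
If also $\lambda_i\le L\lambda_{i+1}$ whenever $i$ and $i+1$ lie in different blocks, then $\E\,\mathcal E_N\le C\kappa L\Psi$.
\item[(c)] If $x$ is centered Gaussian and $\lambda_d>0$, then $\E\,\mathcal E_N\ge\Psi/18$. Moreover, every $O(d)$-valued estimator $\widehat P$ has $\E\dist(\widehat P,TU^\top)^2\ge\Psi/18$ on average over Haar distributed $U$, the eigenvalues being fixed.
\end{enumerate}
\end{theorem}

Part (a) is a routine extension of \cite[Theorem 1]{ssc}, which it contains because $\mathcal M(S)$ is $\mathcal G$-invariant. Parts (b) and (c) come from the next theorem. For an interval $J=\{k_2+1,\dots,k_1\}$ with $0\le k_2<k_1<d$, put
\[
\Gamma_J=\frac1N\sum_{i\in J}\Big(\frac{\lambda_{k_1}}{\lambda_i}+\mathbf 1_{k_2\ge1}\frac{\lambda_i}{\lambda_{k_2+1}}\Big),\qquad\text{so that}\quad\frac1N\le\Gamma_J\le\frac{2|J|}N .
\]

\begin{theorem}[Principal subspaces]\label{thm:pca}
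Let $J$ be such an interval, fix an ordered eigenbasis $U$ of $\Sigma$, and let $\mathcal L_J$ be the maximum of $\|\widehat\Pi_J-\Pi_J\|_F^2$ over the ordered eigenbases $\widehat U$ of $S$.
\begin{enumerate}
\item[(a)] If (A) holds and $N\ge C\kappa(k_1+\log\kappa)$, then
\[
\E\,\mathcal L_J\le C\kappa\,(\Psi_J+\Gamma_J).
\]
\item[(b)] If $x$ is centered Gaussian and $\lambda_d>0$, then every projection-valued estimator of $\Pi_J$ has mean squared Frobenius error at least $\Psi_J/9$ on average over Haar distributed $U$. In particular, $\E\,\mathcal L_J\ge\Psi_J/9$ for every $U$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gamma}
Suppose $N\ge2|J|$ and the ratios of consecutive eigenvalues across the ends of $J$ are at most $L$. Then $\Gamma_J\le L\Psi_J$, so the two bounds match up to a factor $C\kappa L$. Indeed, if $F=\emptyset$ is optimal in \eqref{eq:psi}, use $Nb_{ij}\ge\lambda_j/\lambda_i$ for $i<j$. Otherwise $\Psi_J\ge1\ge\Gamma_J$.

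Some remainder is needed in general, although we do not claim that $\Gamma_J$ is the smallest one. Take $d=2$ and independent symmetric coordinates $\xi_1\in\{0,\pm\sqrt2\}$, $\xi_2\in\{\pm1\}$. Then $\E\,\mathcal L_{\{1\}}\ge2^{-N}$, while $\Psi_{\{1\}}\to0$ as $\lambda_2/\lambda_1\to0$.
\end{remark}

\begin{remark}
For $k_2=0$, part (b) is Wahl's bound \cite[Theorem 3]{wahl} up to constants: his maximum over doubly substochastic matrices is the maximum flow dual to \eqref{eq:psi}. We adapt his equivariant Cram\'er--Rao argument below. For $J=\{1\}$, part (a) gives the upper rate of \cite[Theorem 3.1]{dlh} in mean square and with four moments. The bounds of \cite{jw,rw,wahlseries} allow dependence between coordinates that can make $\kappa$ grow with $d$, and for such data they may be better than (a).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In (a), $S\to\Sigma$ almost surely, and the spectral projections of the blocks are continuous at $\Sigma$. Lemma \ref{lem:brockett} gives the claim. For (b) and (c), combine Lemma \ref{lem:brockett}, Theorem \ref{thm:pca} and Remark \ref{rem:gamma}. For the last block, apply the theorem to its complement, which has the same loss and the same value of \eqref{eq:psi}. The law of $\mathcal E_N$ does not depend on $U$ in the Gaussian case, so the second claim of (c) implies the first.
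\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}(b)]
Let $\widetilde\Pi$ be the estimator, let $\E$ include the average over $U$, and put $M=U^\top\widetilde\Pi U$ and $p_i=\E M_{ii}$. Rotating columns $i$ and $j$ of $U$ preserves Haar measure. Differentiating $\E M_{ij}$ in the angle therefore gives $|p_i-p_j|=|\E[M_{ij}\ell]|$, where the score
\[
\ell=(\lambda_i^{-1}-\lambda_j^{-1})\sum_l(U^\top x_l)_i(U^\top x_l)_j
\]
has second moment $1/b_{ij}$. Thus $(p_i-p_j)^2\le\E M_{ij}^2/b_{ij}$. Let $F=\{i:|p_i-\mathbf 1_J(i)|\ge1/3\}$. Each $i\in F$ contributes at least $1/9$ to the risk through $M_{ii}$. Each pair $i\in J\setminus F$, $j\notin J\cup F$ contributes at least $b_{ij}/9$ through $M_{ij}$. The last claim holds because the law of $\mathcal L_J$ does not depend on $U$.
\end{proof}

The next four subsections prove Theorem \ref{thm:pca}(a). Without a gap condition, sample eigenvalues can drift much farther than the gaps between them. We first locate them after this drift. We then bound the variance of the projection by removing one sample, and identify its mean by a positivity argument. Throughout we assume (A), take $\Sigma$ diagonal, and put $t=\kappa/N$. We write $\cN_A(w)$ for the number of eigenvalues of $A$ greater than $w$.

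\subsection{Counting eigenvalues with the characteristic polynomial}

For $K\in\mathbb C^{d\times d}$ and $\beta\in\mathbb C$, put
\[
X(K,\beta)=e^{N(1-\beta)}\beta^N\det\Big(I-NK+\beta^{-1}K\sum_{l=1}^N\xi_l\xi_l^\top\Big),
\]
where $\xi_l=\Sigma^{-1/2}x_l$. This function is entire because the sum has rank at most $N$, and $X(0,1)=1$. Let $\delta=1/(4e^4)$.

\begin{lemma}\label{lem:det}
If $\kappa N\|K\|_F^2\le\delta$ and $N|1-\beta-\Tr K|^2\le\delta$, then $\E|X(K,\beta)|^2\le12$.
\end{lemma}

\begin{remark}
Second moments of characteristic polynomials were used to locate eigenvalues of non-Hermitian matrices in \cite{bcg}, and together with Jensen's formula in \cite{mr}. The differential operators below are those of \cite{mss}. Lemma \ref{lem:sep} gives finite sample forms of exact separation \cite{bs} and of the anisotropic law \cite{ky} under (A) alone.
\end{remark}

\begin{proof}
Let $p(Y)=\det(I+KY)$ and $Y_l=\xi_l\xi_l^\top-I$, and let $\partial_B$ be the derivative in direction $B$. Since $p$ is affine in every rank one direction,
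\[
X=e^{N(1-\beta)}\Big[\prod_{l=1}^N(\beta+\partial_I+\partial_{Y_l})p\Big](-NI)=\sum_{H\subseteq\{1,\dots,N\}}X_H ,
\]
where $X_H$ is the term containing $\partial_{Y_l}$ exactly for $l\in H$. The $Y_l$ are independent and centered, so these terms are orthogonal in $L^2$. Let $j=|H|$ and
\[
f(u)=e^{-(1-\beta)u}\Big[\prod_{l\in H}\partial_{Y_l}p\Big](uI).
\]
Then
\[
X_H=\big[(1+\partial_u)^{N-j}f\big](-N)=\sum_{r\ge0}c_rf^{(r)}(0),\qquad\sum_{r\ge0}c_r\zeta^r=(1+\zeta)^{N-j}e^{-N\zeta}.
\]
We have $f=0$ if $j>d$. Otherwise let $\mathsf A_j$ be the projection onto antisymmetric $j$-tensors. Whenever $I+uK$ is invertible,
\[
\Big[\prod_{l\in H}\partial_{Y_l}p\Big](uI)=j!\det(I+uK)\Tr\Big(\mathsf A_j\big((I+uK)^{-1}K\big)^{\otimes j}\bigotimes_{l\in H}Y_l\Big).
\]
By (A), the covariance operator of $Y_l$ has norm at most $\kappa$, so that of $\bigotimes Y_l$ has norm at most $\kappa^j$. Also $\|\wedge^jK\|_F^2\le\|K\|_F^{2j}/j!$. The operator norm of $\det(I+uK)\wedge^j(I+uK)^{-1}$ is a product of $d-j$ singular values of $I+uK$. By $s\le e^{(s^2-1)/2}$, it is at most $\exp(j/2+\re(u\Tr K)+|u|^2\|K\|_F^2/2)$. Combining these bounds with the hypotheses gives, for all $u$ by continuity,
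\[
\|f(u)\|_{L^2}\le M_je^{1/2+\delta|u|^2/N},\qquad M_j=\sqrt{j!}\,(e\delta/N)^{j/2}.
\]
Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$, we also have $|\sum c_r\zeta^r|\le e^{j/2+N|\zeta|^2}$. Cauchy's estimates on $|u|^2=rN/\delta$ and $|\zeta|^2=r/N$ yield
\[
|c_r|\,\|f^{(r)}(0)\|_{L^2}\le M_je^{(j+1)/2}(e^2\sqrt\delta)^r\,r!/r^r\le M_je^{(j+1)/2}2^{-r}.
\]
Hence $\E|X|^2\le4e\sum_j\binom Njj!\,(e^2\delta/N)^j\le4e/(1-e^2\delta)\le12$.
\end{proof}

For $w\in\mathbb C$ outside the spectrum of $\Sigma$, define
\[
m(w)=\frac1N\sum_i\frac{\lambda_i}{\lambda_i-w},\qquad\tau(w)=t\sum_i\frac{\lambda_i^2}{|\lambda_i-w|^2}.
\]

\begin{lemma}\label{lem:sep}
Suppose $\tau=\tau(w)\le\delta/4$, and let $\beta=1-m(w)$ and $R_0=(\Sigma-w)^{-1}$.
\begin{enumerate}
\item[(a)] If $w>0$, then $\beta>0$ and $\Prob(|\cN_S(\beta w)-\cN_\Sigma(w)|\ge r)\le12(\tau/\delta)^r$ for all $r\ge1$.
\item[(b)] If $\beta\ne0$, then $R=(S/\beta-w)^{-1}$ exists on an event $\Omega$ of probability at least $1-C\tau$, and every deterministic matrix $B$ satisfies
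\[
\E\,\mathbf 1_\Omega|\Tr B(R-R_0)|^2\lesssim t\,\|\Sigma^{1/2}R_0BR_0\Sigma^{1/2}\|_*^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\Sigma R_0/N$, $\beta_\zeta=1-\zeta m(w)$ and $f(\zeta)=X(\zeta K,\beta_\zeta)$. Then $f(0)=1$, and Lemma \ref{lem:det} gives $\E|f(\zeta)|^2\le12$ for $|\zeta|\le\varrho:=\sqrt{\delta/\tau}$, where $\varrho\ge2$.

(a) Let $Z$ count the zeros of $f$ in $|\zeta|\le1$, with multiplicity. By Jensen's formula, $\varrho^{2Z}$ is at most the mean of $|f|^2$ on $|\zeta|=\varrho$. Thus $\E\varrho^{2Z}\le12$. Each number $\lambda_i/(\lambda_i-w)$ is negative or exceeds one, so $m(w)\le\tau<1$ and $\beta_\zeta>0$ on $[0,1]$. Near this segment, $f$ is a nonvanishing multiple of the determinant of
\[
\Sigma-w+\zeta(S/\beta_\zeta-\Sigma).
\]
This analytic symmetric family joins $\Sigma-w$ to $(S-\beta w)/\beta$. Label its eigenvalues analytically by Rellich's theorem. Each eigenvalue that is positive at exactly one end vanishes in $[0,1]$, so $|\cN_S(\beta w)-\cN_\Sigma(w)|\le Z$. Markov's inequality finishes the proof.

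(b) Cauchy's estimates give $\E|f(1)-1|^2\lesssim\tau$. Take $\Omega=\{|f(1)|\ge1/2\}$, and put $K'=\Sigma^{1/2}R_0BR_0\Sigma^{1/2}/N$. Then
\[
X(K+\zeta K',\beta)=e^{N(1-\beta)}\beta^N\det\big(I+(R_0+\zeta R_0BR_0)(S/\beta-\Sigma)\big).
\]
On $\Omega$, the resolvent identity shows that the derivative at $\zeta=0$ is $f(1)\Tr B(R_0-R)$. Lemma \ref{lem:det} applies for $|\zeta|\|K'\|_*\le\frac12\sqrt{\delta/(\kappa N)}$. By Cauchy's estimate, the derivative has $L^2$ norm $\lesssim\sqrt{\kappa N}\|K'\|_*$.
\end{proof}

\subsection{Locating the ends of a block}

Let $\epsilon>0$ be a sufficiently small absolute constant. Implied constants will not depend on $\epsilon$. The constant in Theorem \ref{thm:pca}(a) is chosen last, so we may assume $tk_1\le\epsilon^3$.

Let $F$ minimize $|F|+\epsilon^{-2}\mathcal B$, where $\mathcal B=\kappa\sum_{i\in J\setminus F}\sum_{j\notin J\cup F}b_{ij}$. Put
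\[
\Upsilon=|F|+\epsilon^{-2}(\mathcal B+\kappa\Gamma_J),\qquad\theta=\epsilon\min(1,\Upsilon),\qquad n=|F|+1,\qquad\eta=\sqrt{tn/\theta}.
\]
Since $\Upsilon\le\epsilon^{-2}\kappa(\Psi_J+\Gamma_J)$, it suffices to prove $\E\,\mathcal L_J\lesssim\Upsilon$. As $\mathcal L_J\le2|J|$, we may assume $|J|>4|F|$. Considering $\Upsilon\ge1$ and $\Upsilon<1$ separately gives
\[
n\theta\le\Upsilon,\qquad1/N\le\eta^2\le\epsilon,\qquad\kappa\Gamma_J\le\epsilon\theta .
\]
Adding an index to $F$ cannot lower the cost. Hence each row and each column of the double sum $\mathcal B$ is at most $\min(\epsilon^2,\mathcal B)\le\epsilon\theta$.

We measure distances between eigenvalues logarithmically. For $v>0$ let
\[
\rho(v)=\frac1{4\sinh^2(v/2)}\asymp\frac{e^{-v}}{\min(v,1)^2},\qquad\text{so that}\quad\kappa b_{ij}=t\rho(|\log(\lambda_i/\lambda_j)|).
\]
The function $\rho$ is decreasing and convex, and
\begin{equation}\label{eq:doubling}
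\rho(v)\lesssim\rho\big(v+6\min(v,1)\big).
\end{equation}

Label the lower end of $J$ by $a=1$ and the upper end by $a=2$. Let $i_1=\max(J\setminus F)$. Let $\gamma_1>0$ be the minimum of $1$ and the numbers $\log(\lambda_{i_1}/\lambda_j)$ with $j>k_1$, $j\notin F$, and put $\mu_1=\lambda_{i_1}e^{-\gamma_1/2}$. Define $i_2=\min(J\setminus F)$, $\gamma_2$ and $\mu_2=\lambda_{i_2}e^{\gamma_2/2}$ symmetrically. For $i\notin F$ we then have $i\le k_a$ if and only if $\lambda_i>\mu_a$. If $k_2=0$, all terms with $a=2$ are omitted below, and $E_2=\infty$.

Fix $a$, drop it from the notation when possible, and put $v_i=|\log(\lambda_i/\mu)|$. We claim that
\begin{equation}\label{eq:budget}
t\sum_{i\notin F}\rho(v_i)\lesssim\epsilon\theta,\qquad t\sum_{i}\rho(v_i+\eta)\lesssim\theta,\qquad t\sum_i\min(1,\lambda_i/\mu_1)\lesssim\epsilon .
\end{equation}
All $i\notin F$ have $v_i\ge\gamma/2$. By \eqref{eq:doubling}, the terms of the first sum outside $J$ are bounded by a multiple of row $i_a$ of $\mathcal B$. If $\gamma<1$, the terms in $J$ are bounded in the same way by the column that defines $\gamma$. If $\gamma=1$, their sum is $\lesssim\kappa\Gamma_J$ when $F=\emptyset$, and $\lesssim tk_1\le\epsilon\theta$ otherwise. This proves the first bound. The second follows from $t|F|\rho(\eta)\le\theta$. For the third, bound the at most $2k_1$ terms with $i\le k_1$ or $i\in F$ by one, and the others by $\rho(v_i)$ with $a=1$.

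By \eqref{eq:budget}, at most $C\epsilon n<n$ indices outside $F$ have $v_i\le20\eta$. Thus the set $F_a=F\cup\{i:v_i\le20\eta\}$ satisfies
\begin{equation}\label{eq:Fa}
|F_a|\le2|F|,\qquad\text{and}\qquad|\cN_\Sigma(w)-k_a|\le2|F|\ \text{ if }|\log(w/\mu)|\le20\eta .
\end{equation}
Put $\omega=\mu e^{\mathrm i\eta}$. Then $\lambda_i\mu/|\lambda_i-\omega|^2\asymp\rho(v_i+\eta)$, and $\lambda_i^2/|\lambda_i-\omega|^2\lesssim\rho(v_i+\eta)+\mathbf 1_{\lambda_i>\mu}$. So \eqref{eq:budget} gives $|m(\omega)|+\tau(\omega)\lesssim\epsilon$. The position of the end in the sample spectrum will be
\[
E=E_a=\mu\,|1-m(\omega)|=\mu(1+O(\epsilon)).
\]

\begin{lemma}\label{lem:rigid}
Let $s\ge\eta$ and $\psi(s)=s+3\min(s,1)$. There is a random integer $Z\ge0$, with $\Prob(Z\ge r)\le(C\epsilon)^r$ for $r\ge1$, such that
\[
\cN_S(Ee^s)\ge\cN_\Sigma(\mu e^{\psi(s)})-Z,
\]
and, provided $Ee^{-s}\ge E_1/3$,
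\[
\cN_S(Ee^{-s})\le\cN_\Sigma(\mu e^{-\psi(s)})+Z .
\]
\end{lemma}

\begin{proof}
Let $s'=\min(s,1)$ and $w=\mu e^{\pm(s+s')}$. Delete the coordinates with $s-s'\le\pm\log(\lambda_i/\mu)<s+3s'$. The remaining coordinates satisfy (A). Denote their functions by $m^\circ$ and $\tau^\circ$.

Suppose $s\le1$. Then $|w-\omega|\lesssim s\mu$. Retained eigenvalues satisfy $|\lambda_i-w|\gtrsim|\lambda_i-\omega|$, and deleted ones satisfy $|\lambda_i-\omega|\lesssim s\mu$. Hence $\tau^\circ(w)\lesssim\epsilon$ and
\[
|m^\circ(w)-m(\omega)|\lesssim\frac sN\sum_i\frac{\lambda_i\mu}{|\lambda_i-\omega|^2}\lesssim\epsilon s .
\]
Suppose $s>1$. Then $w\gtrsim\mu_1$, and retained eigenvalues satisfy $\lambda_i/|\lambda_i-w|\lesssim\min(1,\lambda_i/\mu_1)$. Hence $|m^\circ(w)|+\tau^\circ(w)\lesssim\epsilon$.

In both cases $w(1-m^\circ(w))=Ee^{\pm(s+s')}(1+O(\epsilon s'))$. This is at least $Ee^s$ for the plus sign and at most $Ee^{-s}$ for the minus sign. Apply Lemma \ref{lem:sep}(a) to the retained coordinates. By Cauchy interlacing, restoring the deleted coordinates raises the count by an amount between zero and their number.
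\end{proof}

Take $s=4\eta$ and use \eqref{eq:Fa}. For both ends, and a variable $Z$ with the same type of tail,
\begin{equation}\label{eq:ends}
k_a-2|F|-Z\le\cN_S(E_ae^{4\eta})\le\cN_S(E_ae^{-4\eta})\le k_a+2|F|+Z .
\end{equation}
Since $\Prob(Z=0)\ge1/2$ and $k_1-k_2>4|F|$, it follows that $E_1e^{4\eta}<E_2e^{-4\eta}$. Put $h_a=\eta E_a$. The intervals $[E_a-3h_a,E_a+3h_a]\subset(E_ae^{-4\eta},E_ae^{4\eta})$ are then disjoint.

\subsection{The influence of a single sample}

Define three regions, $\cO_1=[0,E_1]$, $\cI=(E_1,E_2]$ and $\cO_2=(E_2,\infty)$, and let $\cO=\cO_1\cup\cO_2$. Let $\phi_a$ rise linearly from $0$ to $1$ on the \emph{window} $[E_a-h_a,E_a+h_a]$ and be constant on each side of it. Put $\phi=\phi_1-\phi_2$ and $\phi_a^\pm(\alpha)=\phi_a(\alpha\pm2h_a)$.

Given $A\succeq0$ and an orthonormal eigenbasis of $A$, define a measure $\sigma$ as follows. Each eigenpair $(\alpha,u)$ contributes an atom at $\alpha$, of mass $\alpha$ if $\alpha>E_1/3$ and of mass $u^\top\Sigma u$ otherwise. Put
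\begin{gather*}
\widehat\theta=t\sum_a\int\frac{E_a\,d\sigma(\alpha)}{(|\alpha-E_a|+h_a)^2},\qquad
\widehat{\mathcal B}=t\sum_a\int_{\cI}\int_{\cO_a}\frac{d\sigma(\alpha')\,d\sigma(\alpha)}{(|\alpha-\alpha'|+h_a)^2},\\
\widehat m=\frac1N\sum_a\int_{[0,E_a]}\frac{d\sigma(\alpha)}{E_a+h_a-\alpha},\qquad\widehat n=\frac{\eta^2\widehat\theta}t .
\end{gather*}
The windows contain $O(\widehat n)$ eigenvalues of $A$. With $y=x/\sqrt N$ and $\Delta f=f(A+yy^\top)-f(A)$, let
\[
V=\|\Delta\phi\|_F^2+\sum_{a,\pm}(\Tr\Delta\phi_a^\pm)^2 .
\]

\begin{lemma}\label{lem:one}
If $A$ is deterministic, $\Sigma\preceq2A+\mu_1I/2$ and $\widehat m\le\sqrt\epsilon$, then
\[
N\,\E V\lesssim\widehat{\mathcal B}+\widehat\theta(1+\widehat n).
\]
\end{lemma}

\begin{proof}
Let $\nu_r$ be the spectral measure of $A+ryy^\top$ at the vector $y$, and write $\nu=\nu_0$. For each eigenpair $(\alpha,u)$ of $A$ and $(\alpha',u')$ of $A+yy^\top$, place mass $\langle u,u'\rangle^2$ at $(\alpha,\alpha')$. The resulting measure $\pi$ has the two eigenvalue counting measures as marginals, and
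\[
(\alpha-\alpha')^2\,d\pi=d\nu(\alpha)\,d\nu_1(\alpha'),\qquad\|\Delta\phi\|_F^2=\int(\phi(\alpha)-\phi(\alpha'))^2\,d\pi .
\]
Let $q(\zeta)=\int(\alpha-\zeta)^{-1}d\nu$. The corresponding transform of $\nu_1$ is $q_1=q/(1+q)$, so
\begin{equation}\label{eq:sin}
\im q\,\im q_1=\sin^2\arg(1+q).
\end{equation}

\emph{Step 1: moments.} The hypothesis gives $u^\top\Sigma u\lesssim\alpha$ when $\alpha>E_1/3$. By (A), $\E\langle u,x\rangle^4\le2\kappa(u^\top\Sigma u)^2$. Therefore
\begin{equation}\label{eq:nunu}
N\,\E\nu\lesssim\sigma,\qquad N\,\E[\nu\otimes\nu]\lesssim t\,\sigma\otimes\sigma .
\end{equation}
For $s\ge h_a$ let $g_{a,s}(\alpha)=\mathbf 1_{\alpha\le E_a}/(E_a+s-\alpha)$. Let $s_a$ be the least $s\ge h_a$ with $\int g_{a,s}\,d\nu\le1/2$, and put $g_a=g_{a,s_a}$. For fixed $s$ this integral has mean at most $C\widehat m\le1/4$ and variance at most $\kappa N^{-2}\Tr[(\Sigma g_{a,s}(A))^2]$. Bound one factor $\Sigma$ by $2A+\mu_1I/2$ and apply Chebyshev's inequality:
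\begin{equation}\label{eq:tail}
N\,\Prob(s_a>s)\lesssim t\int_{[0,E_a]}\frac{(\alpha+E_1)\,d\sigma(\alpha)}{(E_a+s-\alpha)^2}\qquad(s\ge h_a).
\end{equation}
Call $y$ \emph{large} if $s_a>h_a$ for some $a$. Then $N\,\Prob(y\text{ large})\lesssim\widehat\theta$. Put
\[
H_a=\im q(E_a+\mathrm ih_a),\qquad Y=\sum_a\int_\cI\int_{\cO_a}\frac{d\nu(\alpha')\,d\nu(\alpha)}{(|\alpha-\alpha'|+h_a)^2}.
\]
By \eqref{eq:nunu}, $N\E H_a^2\lesssim\widehat\theta\,\widehat n$ and $N\E Y\lesssim\widehat{\mathcal B}$.

\emph{Step 2: the windows.} Let $\zeta_a=E_a+\mathrm ih_a$ and $\vartheta_a=\arg(1+q(\zeta_a))$, a bounded nonnegative angle. If $y$ is not large, then $\re q(\zeta_a)\ge-\sqrt2\int g_a\,d\nu\ge-3/4$, so $\vartheta_a\le4H_a$. Hence $N\E\vartheta_a^2\lesssim\widehat\theta(1+\widehat n)$. Let $\alpha_i\le\alpha_i'$ be the interlacing eigenvalues of $A$ and $A+yy^\top$. Since $1+q(\zeta)=\prod_i(\alpha_i'-\zeta)/(\alpha_i-\zeta)$,
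\[
\vartheta_a=\sum_i\int_{\alpha_i}^{\alpha_i'}\frac{h_a\,d\alpha}{|\alpha-\zeta_a|^2}\gtrsim|\Tr\Delta\phi_a^\pm| .
\]
Write $f[\alpha,\alpha']$ for a divided difference. If $\alpha$ or $\alpha'$ lies in window $a$, then $|\phi[\alpha,\alpha']|\lesssim h_a/(|\alpha-\zeta_a||\alpha'-\zeta_a|)$. By \eqref{eq:sin}, these pairs contribute $O(\vartheta_a^2)$ to $\|\Delta\phi\|_F^2$. It remains to bound the $\pi$-mass $V'$ of the pairs in $(\cI\times\cO)\cup(\cO\times\cI)$ with neither coordinate in a window.

\emph{Step 3: comparing $\nu_1$ with $\nu$.} On the cyclic subspace generated by $y$, the eigenvalues of $A+ryy^\top$ are simple, analytic and strictly increasing in $r$. Let $f$ be piecewise smooth with only downward jumps. Then $r\mapsto\int f\,d\nu_r$ has only downward jumps. Outside a finite set, its derivative is $\iint f[\alpha,\alpha']\,d\nu_r\,d\nu_r$ by the Daleckii--Krein formula \cite{bhatia}. Since $g_a[\alpha,\alpha']\le g_a(\alpha)g_a(\alpha')$, we get $\int g_a\,d\nu_r\le1/(2-r)\le1$ on $[0,1]$.

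Call such a function $f\ge0$ \emph{tame} if $f[\alpha,\alpha']\le Cf(\alpha)(g_1+g_2)(\alpha')$ for all $\alpha'<\alpha$. Gronwall's inequality gives $\int f\,d\nu_1\lesssim\int f\,d\nu$ for tame $f$. Nonincreasing functions are tame, and so is
\[
\chi_{a,s}(\alpha)=\frac s{s+(E_a-\alpha)_+}\qquad\text{for }s\ge s_a .
\]
A product of tame functions is tame, with the sum of their constants.

Let $\cR$ be one of the three regions, with left end $E_a$ and right end $E_{a'}$ where these exist. Suppose that $p<E_a$ or $p\ge E_{a'}+s_{a'}$. Then
\begin{equation}\label{eq:compare}
\int_\cR\frac{d\nu_1(\alpha)}{(p-\alpha)^2}\lesssim\int_\cR\frac{d\nu(\alpha)}{(p-\alpha)^2}+\frac{s_a^2}{(p-E_a)^2}\int g_a^2\,d\nu .
\end{equation}
In the first case, use the tame function $\chi_{a,s_a}^2(\max(\alpha,E_a)-p)^{-2}\mathbf 1_{\alpha\le\sup\cR}$. In the second, use $\chi_{a,s_a}^2(p-\alpha)^{-2}\mathbf 1_{\alpha\le E_{a'}}$, noting that $(p-\alpha)^{-1}$ is a multiple of $\chi_{a',p-E_{a'}}$ there. For $\cR=\cO_1$, omit the factor $\chi_{a,s_a}^2$ and the last term of \eqref{eq:compare}.

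If $y$ is not large, integrate \eqref{eq:compare} against $d\nu(p)$ outside the windows, over $p\in\cI$ for $\cR=\cO_1,\cO_2$ and over $p\in\cO$ for $\cR=\cI$. This gives $V'\lesssim Y+\sum_aH_a^2$.

\emph{Step 4: large samples.} By interlacing, the two marginals of $\pi$ differ by at most one on any interval. Thus $\pi(\cO\times\cI)\le\pi(\cI\times\cO)+1$. Let $K_1$ count the eigenvalues of $A$ in $\cI\cap(E_1,E_1+s_1)$. Using \eqref{eq:compare} for the other points of $\cI$ gives $\pi(\cI\times\cO_1)\le K_1+CY$.

Split the pairs $(p,\alpha')\in\cI\times\cO_2$ into three groups.
\begin{itemize}
\item Those with $p\le E_2-s_2$ have mass $\lesssim Y+(s_2\int g_2^2\,d\nu)^2\le Y+1$, by \eqref{eq:compare}.
\item Those with $p>E_2-s_2$ and $\alpha'\ge E_2+s_2$ have mass $O(1)$, by \eqref{eq:sin} at $E_2+\mathrm is_2$.
\item The rest have mass at most $K_2+1$, where $K_2$ is the smaller of the numbers of eigenvalues of $A$ in $\cI\cap(E_2-s_2,E_2]$ and in $(E_2,E_2+s_2)$.
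\end{itemize}
Hence $V'\lesssim1+Y+K_1+K_2$.

An eigenvalue $p\in\cI$ with $p>E_1+h_1$ is counted by $K_1$ only if $s_1>p-E_1$. It has $\sigma$-mass $p\ge E_1$. By \eqref{eq:tail}, these probabilities sum to $O(\widehat{\mathcal B}/N)$.

For $K_2$, let $p_r$ be the $r$th largest eigenvalue in $\cI$ and $p_r'$ the $r$th smallest in $\cO_2$, whenever both exist. Put $d_r=\max(E_2-p_r,p_r'-E_2)$, so that $K_2=\#\{r:d_r<s_2\}$. If $d_r>h_2$, then \eqref{eq:tail} gives
\[
N\,\Prob(s_2>d_r)\lesssim t\int_\cI\frac{p_r'\,d\sigma(\alpha)}{(p_r'-\alpha+h_2)^2}+t\int_{\cO_1}\frac{p_r\,d\sigma(\alpha)}{(p_r-\alpha+h_1)^2},
\]
and the sum over $r$ is $O(\widehat{\mathcal B})$. The terms of $K_1+K_2$ not yet counted come from the windows and number $O(\widehat n)$. Therefore $N\E[V'\mathbf 1_{y\text{ large}}]\lesssim\widehat{\mathcal B}+\widehat\theta(1+\widehat n)$.
\end{proof}

\subsection{Variance and mean of the spectral projection}

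Let $\Pi=\mathbf 1_\cI(S)$ and $\overline\Pi=\E\Pi$.

\begin{lemma}\label{lem:var}
We have $\E\|\Pi-\overline\Pi\|_F^2\lesssim\Upsilon$ and $\E\max_{\widehat U}\|\widehat\Pi_J-\Pi\|_F^2\lesssim\Upsilon$, where $\widehat U$ runs over the ordered eigenbases of $S$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:one} conditionally on $A=N^{-1}\sum_{l<N}x_lx_l^\top$, with $y=x_N/\sqrt N$.

\emph{Step 1: a lower bound for $A$.} The event $\Omega_0=\{\Sigma\preceq2A+\mu_1I/2\}$ has probability at least $1-e^{-c/t}$. This follows by a standard truncation, in the spirit of \cite{km}. For $u^\top(\Sigma+\mu_1I/2)u=1$, let $f_u(x)=\min(\langle u,x\rangle^2,16\kappa)$. Then $\E f_u\ge u^\top\Sigma u-1/8$ and $\E f_u^2\le2\kappa$. Let
\[
\mathcal S=\sup_u\Big(\E f_u-\frac1{N-1}\sum_{l<N}f_u(x_l)\Big).
\]
Symmetrization, contraction and \eqref{eq:budget} give $\E\mathcal S\lesssim(t\Tr\Sigma(\Sigma+\mu_1/2)^{-1})^{1/2}\lesssim\sqrt\epsilon$. Bousquet's inequality \cite[Chapter 12]{blm}, for a class with envelope and variance $O(\kappa)$, gives $\mathcal S\le2\E\mathcal S+C(\sqrt{tr}+tr)$ with probability at least $1-e^{-r}$. With $r=c/t$ we get $\mathcal S\le1/4$. Then $u^\top(\Sigma-A)u\le1/2$ for all these $u$, which is the event $\Omega_0$.

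\emph{Step 2: eigenvalues above $E_1/3$.} Fix $a$, and give each such eigenvalue $\alpha$ of $A$ the distance $\widehat v=|\log(\alpha/E_a)|$. Put $v_i^*=(\psi^{-1}(v_i)-\eta)_+$. For $s>0$ we claim that
\begin{equation}\label{eq:dom}
\#\{\alpha:\widehat v<s\}\le\#\{i\notin F:v_i^*\le s\}+Cn+Z_s,\qquad\|Z_s\|_{L^p}\lesssim p\quad(p\ge1).
\end{equation}
On each side of $E_a$, subtract \eqref{eq:ends} from Lemma \ref{lem:rigid} at $s+\eta$, and use $|\cN_A-\cN_S|\le1$. On the lower side, replace $s+\eta$ by $\log(3E_a/E_1)$ if that is smaller. This proves the bound for each side separately, with only the indices on the same side of $\mu_a$.

In particular, \eqref{eq:dom} holds with $\alpha$ restricted to $\cO_a$ and $i$ to the indices beyond end $a$ of $J$. It also holds with $\alpha\in\cI$ and $i\in J$. Indeed, the indices of $J\setminus F$ are the nearest ones on their side, and \eqref{eq:ends} bounds the total count in $\cI$ by $|J\setminus F|+Cn+2Z$.

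Integrating \eqref{eq:dom} against $-f'$, for a function $f$ that decreases to zero, gives
\begin{equation}\label{eq:single}
\sum_\alpha f(\widehat v)\le\sum_{i\notin F}f(v_i^*)+f(0)(Cn+\overline Z),\qquad\|\overline Z\|_{L^p}\lesssim p .
\end{equation}
By \eqref{eq:doubling}, $\rho(v_i^*+\eta)\lesssim\rho(v_i)$ and $\rho(v_i^*+v_j^*+\eta)\lesssim\rho(v_i+v_j)$.

An eigenvalue contributes $O(t\rho(\widehat v+\eta))$ to $\widehat\theta$. By \eqref{eq:single} and \eqref{eq:budget}, the total has $L^2$ norm $O(\theta+tn/\eta^2)=O(\theta)$.

A pair contributes $O(t\rho(\widehat v+\widehat v'+\eta))$ to $\widehat{\mathcal B}$. Write
\[
\rho(v+v'+\eta)=\int_v^\infty\!\!\int_{v'}^\infty\rho''(s+s'+\eta)\,ds'\,ds .
\]
Apply \eqref{eq:dom} for $\cI$ and for $\cO_a$, together with the Cauchy--Schwarz inequality. The expected total is at most a constant times
\[
\mathcal B+nt\sum_{i\notin F}\rho(v_i)+tn^2\rho(\eta)\lesssim\mathcal B+n\theta .
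\]

An eigenvalue contributes $O(N^{-1}e^{-\widehat v}/\min(\widehat v+\eta,1))$ to $\widehat m$. By \eqref{eq:single}, the total is $\lesssim\theta+(n+\overline Z)/(N\eta)\lesssim\epsilon+\overline Z/\sqrt N$.

\emph{Step 3: the remaining eigenvalues.} Work on $\Omega_0$, and measure $v_i,\widehat v$ from end $1$. Let $\Pi_0=\mathbf 1_{[0,E_1/3]}(A)$ and $\Xi=\Tr(\Sigma\Pi_0)/\mu_1$. The eigenvalues in $[0,E_1/3]$ contribute $O(t\Xi)$ to $\widehat\theta$, $O(\Xi/N)$ to $\widehat m$, and $O(t\Xi\sum_{\alpha\in\cI}e^{-\widehat v})$ to $\widehat{\mathcal B}$. First,
\[
\Xi\lesssim\Tr\Sigma(A+\mu_1)^{-1}\le2\Tr\Sigma(\Sigma+\mu_1)^{-1}\lesssim\epsilon N .
\]
For a finer bound, let $Q=\mathbf 1_{(\mu_1,\infty)}(\Sigma)$ and $Q'=I-Q$. On $\Omega_0$ we have $Q\Sigma Q\preceq4QAQ\preceq8A+8Q'AQ'$. Therefore
\[
\mu_1\Xi\le\Tr(Q'\Sigma)+8\Tr(Q'A)+8\Tr(A\Pi_0).
\]
Ky Fan's principle gives $\Tr(A\Pi_0)\le\Tr(Q'A)+E_1(\operatorname{rank}Q-\cN_A(E_1/3))_+$. The last bracket is at most $Cn+Z$ by \eqref{eq:Fa} and \eqref{eq:ends}. Also $\|\Tr(Q'A)\|_{L^2}\le2\Tr(Q'\Sigma)$ by (A). Using \eqref{eq:single} for the second sum below, we obtain
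\[
\|\Xi\mathbf 1_{\Omega_0}\|_{L^2}\lesssim n+\sum_{j>k_1,\,j\notin F}e^{-v_j},\qquad
\Big\|\sum_{\alpha\in\cI}e^{-\widehat v}\Big\|_{L^2}\lesssim n+\sum_{i\in J\setminus F}e^{-v_i}.
\]
Since $e^{-v}\le\rho(v)$ and $tn\le\theta$, Steps 2 and 3 together give
\[
\E\,\mathbf 1_{\Omega_0}\widehat\theta^2\lesssim\theta^2,\qquad\E\,\mathbf 1_{\Omega_0}\widehat{\mathcal B}\lesssim\mathcal B+n\theta,\qquad\Prob(\Omega_0,\ \widehat m>\sqrt\epsilon)\lesssim e^{-c\sqrt{\epsilon N}} .
\]

\emph{Step 4: conclusion.} Always $V\lesssim N$, because $\phi(A)$ and $\phi(S)$ have rank at most $N$ and $|\Tr\Delta\phi_a^\pm|\le1$. By Lemma \ref{lem:one} and $\eta^2\theta^2/t=n\theta$,
\[
N\E V\lesssim\mathcal B+n\theta+N^2\big(e^{-cN/\kappa}+e^{-c\sqrt{\epsilon N}}\big)\lesssim\Upsilon .
\]
Here the exponential term is at most $1/N\le\Upsilon$ because $N\ge C\kappa(1+\log\kappa)$. The Efron--Stein inequality \cite[Theorem 3.1]{blm}, in the form $\Var f(S)\le N\E(f(S)-f(A))^2$ and applied entrywise, yields
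\[
\E\|\phi(S)-\E\phi(S)\|_F^2\lesssim\Upsilon,\qquad\Var\Tr\phi_a^\pm(S)\lesssim\Upsilon .
\]
By \eqref{eq:ends}, $|\Tr\phi_a^\pm(S)-k_a|\le2|F|$ with probability at least $1/2$. Hence $\E(\Tr\phi_a^\pm(S)-k_a)^2\lesssim\Upsilon^2+\Upsilon$. Both counts $\cN_S(E_a\pm h_a)$ lie between $\Tr\phi_a^-(S)$ and $\Tr\phi_a^+(S)$. So the integer
\[
\mathcal D=\sum_{a,\pm}|\cN_S(E_a\pm h_a)-k_a|
\]
satisfies $\E\mathcal D\le\min(\E\mathcal D^2,(\E\mathcal D^2)^{1/2})\lesssim\Upsilon$. In any ordered eigenbasis of $S$, the matrices $\widehat\Pi_J$, $\Pi$ and $\phi(S)$ are diagonal with entries in $[0,1]$, and they agree in all but at most $\mathcal D$ positions. Both claims follow.
\end{proof}

It remains to show that $\overline\Pi$ is nearly supported on $J$. One value of the resolvent at each end suffices.

\begin{proof}[Proof of Theorem \ref{thm:pca}(a)]
Fix an end $a$, and apply Lemma \ref{lem:sep}(b) at $w=\omega$. Put $z=\beta\omega$, so that $|z|=E_a$ and $\im z=(1-\tau(\omega)/\kappa)\im\omega>0$. With the plus sign for $a=1$ and the minus sign for $a=2$, define
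\begin{align*}
G&=\pm\re(I+2\omega R)=\pm(S^2-E_a^2)\,|S-z|^{-2},\\
G_0&=\pm\re(I+2\omega R_0)=\operatorname{diag}(g_i),\qquad g_i=\pm\frac{\lambda_i^2-\mu^2}{|\lambda_i-\omega|^2}.
\end{align*}
The matrix $\Pi G$ is symmetric and positive semidefinite. For $i\notin F_a$ we have $|g_i||\lambda_i-\omega|\asymp\lambda_i+\mu$, and $g_i<0$ exactly when $i$ lies beyond end $a$ of $J$.

Let $\mathcal P$ be the set of ordered pairs $(i,j)$ with $i,j\notin F_a$ and $\min(g_i,g_j)<0$. Put
\[
\varrho_a^2=\sum_{(i,j)\in\mathcal P}\overline\Pi_{ij}^2,\qquad W_{ij}=-\operatorname{sgn}(g_i)\,\frac{\overline\Pi_{ij}}{|g_i|+|g_j|}\,\mathbf 1_{(i,j)\in\mathcal P}.
\]
The block of $W$ where $g_i,g_j<0$ is positive semidefinite, being the Schur product of a principal submatrix of $\overline\Pi$ and a Cauchy matrix. The rest of $W$ is antisymmetric. Thus $\Tr(\Pi GW)\ge0$. Symmetrizing in $i$ and $j$ gives $\Tr(\overline\Pi G_0W)=-\varrho_a^2/2$. Consequently
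\begin{equation}\label{eq:bias}
\varrho_a^2/2\le|\Tr(\overline\Pi(G-G_0)W)|+\|\Pi-\overline\Pi\|_F\big(\|G_0W\|_F+\|(G-G_0)W\|_F\big).
\end{equation}
The definition of $W$ and \eqref{eq:budget} give
\[
\|G_0W\|_F\le\varrho_a,\qquad\mu\|\Sigma^{1/2}R_0W\|_F^2\lesssim\varrho_a^2,\qquad t\mu\|\Sigma^{1/2}R_0\|_F^2\lesssim\theta .
\]
Apply Lemma \ref{lem:sep}(b) with $B=W\overline\Pi$, using $\|\overline\Pi\|_{\rm op}\le1$. Apply it also with $B=We_je_i^\top$ for the standard basis vectors, and sum over $i,j$. This yields
\[
\E\,\mathbf 1_\Omega\Big(|\Tr(\overline\Pi(G-G_0)W)|^2+\|(G-G_0)W\|_F^2\Big)\lesssim\theta\varrho_a^2 .
\]
By Lemma \ref{lem:var} and Markov's inequality, the right side of \eqref{eq:bias} is $O(\sqrt\Upsilon\,\varrho_a)$ with positive probability. Since $\varrho_a$ is deterministic, $\varrho_a^2\lesssim\Upsilon$.

Rows and columns of $\overline\Pi$ have norm at most one, so
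\[
\|\overline\Pi(I-\Pi_J)\|_F^2\le\sum_a(\varrho_a^2+2|F_a|)\lesssim\Upsilon .
\]
The projections $\widehat\Pi_J$ and $\Pi_J$ have equal rank. Hence
\[
\|\widehat\Pi_J-\Pi_J\|_F^2=2\|\widehat\Pi_J(I-\Pi_J)\|_F^2\le6\|\widehat\Pi_J-\Pi\|_F^2+6\|\Pi-\overline\Pi\|_F^2+6\|\overline\Pi(I-\Pi_J)\|_F^2,
\]
and Lemma \ref{lem:var} gives $\E\,\mathcal L_J\lesssim\Upsilon$.
\end{proof}

\subsection{Variations in hidden data and spectrum}\label{sec:var}

The weights of a layer cannot increase $\kappa$. If $x=Wh$ with $W$ of full row rank, then the whitened $x$ is the image of the whitened $h$ under a matrix with orthonormal rows. For example, suppose the hidden data $h$ has independent centered coordinates with unit variance and fourth moments at most $M$. Expanding the variance gives (A) with $\kappa=\max(2,M-1)$. Here $\Sigma=WW^\top$. If $W=U\Theta V^\top$ is an ordered SVD and $N\ge C\kappa(d+\log\kappa)$, Theorem \ref{thm:main} provides descramblers with
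\[
\E\|\widehat PW-T\Theta V^\top\|_F^2\le C\kappa\|W\|_{\rm op}^2(\Psi+d/N).
\]
For such data this is a finite sample form of \cite[Theorem 2]{ssc} that allows repeated singular values. We finish by evaluating the cut for a power law.

\begin{proposition}[Power law spectra]
Let $x$ be centered Gaussian with $\lambda_j=j^{-p}$, $p>1$ and $d\ge2$. The following hold with constants depending only on $p$.
\begin{enumerate}
\item[(a)] If $D$ is the periodic second difference matrix and $N\ge Cd$, then $\E\,\mathcal E_N\asymp\min(d^3/N,d)$.
\item[(b)] If $J=\{1,\dots,r\}$ with $r\le\min(cN,d/2)$, then $\E\,\mathcal L_J\asymp\frac{r^2}N\log\big(e\min(r,N/r)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consecutive eigenvalues have ratio at most $2^p$, so it suffices to evaluate \eqref{eq:psi}. For $i<j$, we have $Nb_{ij}\asymp j^2/(j-i)^2$ if $j\le2i$, and $Nb_{ij}\asymp(i/j)^p$ otherwise.

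In (a) the blocks have at most two elements. The block containing $j$ therefore has $\Psi_J\asymp\min(1,j^2/N)$, and we sum over the blocks.

In (b), for $0\le q\le r/4$, deleting the $q$ nearest indices on each side of the cut leaves a sum of order $\frac{r^2}N\log\frac{er}{q+1}$. By monotonicity of $b_{ij}$, deleting any $q$ indices leaves at least as much. Adding the cost of order $q$ and minimizing gives the stated value, attained up to constants at $q=\lfloor r^2/N\rfloor$. Deleting more than $r/4$ indices gains nothing, since $r\ge\frac{r^2}N\log(eN/r)$.
\end{proof}

In case (a), the Davis--Kahan estimate in the proof of \cite[Theorem 1]{ssc} has order $d^{2p+3}/N$. The proposition shows that the descrambling error tends to zero exactly when $N/d^3\to\infty$, for every $p>1$.

\section{Conclusion}

The sampling error of a descrambler is governed by the minimum cut \eqref{eq:psi}. A cluster of nearly equal eigenvalues costs at most a multiple of its size, and the other directions contribute their classical asymptotic error. The same cut gives the minimax risk of Gaussian principal subspace estimation, and ordinary PCA attains it, whenever $\max J\le cN$ and the eigenvalue ratios at the ends of $J$ are bounded. Two questions remain open: the best remainder when those ratios are large, and the size of $\kappa$ in the deeper layers of trained networks.

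\end{document}
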